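# The Minimax Opportunity Cost of Selecting a Fixed Fraction of Many Normal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the worst-case expected opportunity cost can be when the top *m* of *k* independent normal designs are selected with *T* simulation replications. We find the exact leading term when *k* and *T/k* tend to infinity, *m/k* stays away from 0 and 1, and the variances lie between known positive bounds. The lower bound applies to every sequential procedure, even one that knows the variances. It is matched, uniformly over all means, by a procedure that estimates the variances and tests each design once against a common separating constant. For equal variances, the best procedure reduces the budget needed for a given worst-case guarantee by a factor of about 1.67 relative to equal allocation when half the designs are selected, and about 2.49 when a tenth are.

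## 1. Introduction

We study the selection of the *m* best of *k* simulated designs when *m* is proportional to *k*. This is the regime of the cross entropy method and related searches, which keep a prescribed fraction of each population as an elite set (Rubinstein and Kroese 2004). With these searches in mind, Chen, He, and Fu proposed the OCBA-m procedure (published as Chen et al. 2008). It places a constant *c* between the selected and unselected designs and samples each design according to its variance and its distance from *c*.

Their experiments use two measures: the probability of correct selection, and the expected opportunity cost E[OC], which is the expected excess of the selected means over the best *m* means. On both, OCBA-m beats equal allocation and allocation proportional to variance (PTV), and its lead is greatest on the largest problem. We determine how much of a lead any procedure can have when E[OC] must be guaranteed for all configurations of the means.

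Most later work on subset selection fixes the configuration and lets the budget grow. Gao and Chen (2015) derive an allocation for E[OC], and Zhang et al. (2023) obtain rate-optimal sampling ratios for correct selection. Goldberger and Rudi (2026) bound the posterior opportunity cost through a threshold that *m* designs are expected to pass, and attain at least half the optimal posterior decay rate. Guarantees that are uniform in the means come from the bandit literature. Zhou, Chen, and Li (2014) find the order of the sample complexity for opportunity cost with bounded outputs, and Chen et al. (2017) give instance-dependent refinements. Zhou and Tian (2022) find the order for a related criterion with unequal variances. These order results leave constant factors open. For *m* proportional to *k*, equal allocation already has the optimal order, so the entire worst-case benefit of sequential allocation lies in that constant.

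The constant is known for two designs. Maurice (1957) studied minimax sequential choice between two normal populations. Adusumilli (2022) showed that a symmetric Wald test and a two-point prior form a saddle point, with a saving of about 40% over a fixed sample. The symmetric case of our Section 3.1 recovers that solution. Splitting a problem with many designs into single-design stopping problems is also an established idea when the prior, the standard, or the hypotheses are given (Xie and Frazier 2013, Malloy and Nowak 2014, Hu and Frazier 2017). Here none of these is given.

Under the assumptions in the abstract, we prove that the minimax value of E[OC] is

$$
\frac{1+o(1)}{\sqrt T}\Big[\max_{\rho_1+\dots+\rho_k=m}\ \sum_{i=1}^k\big(\sigma_i\,C(\rho_i)\big)^{2/3}\Big]^{3/2},
$$

where $\sigma_i$ is the standard deviation of design $i$, the $\rho_i$ range over $[0,1]$, and $C$ is the explicit function in (2). To our knowledge, this is the first sharp minimax result for sequential selection in this regime. A single separating constant therefore suffices for first-order optimality. The main step is to show that the risk of an arbitrary, possibly asymmetric, Wald test is a concave function of its acceptance probability.

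Section 2 states the problem. Section 3 derives the lower bound and the procedure that attains it. Section 4 compares the optimum with the usual allocations, and Section 5 concludes.

## 2. Problem Statement

We use the following notation:

- $T$ = simulation budget, and $n=T/k$;
- $J_i,\ \sigma_i^2$ = mean and variance of design $i$, and $w_i=\sigma_i^{2/3}$;
- $X_{ij}$ = $j$-th replication of design $i$, distributed $N(J_i,\sigma_i^2)$, all independent;
- $N_i$ = number of replications given to design $i$;
- $J_{[1]}\le\dots\le J_{[k]}$ = ordered means, smaller being better;
- $\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.

A procedure chooses each replication from the past output, possibly at random. It uses at most $T$ replications and returns a set $S_m$ of $m$ designs. For a set $S$ of size $m$, let $\mathrm{OC}(S)=\sum_{i\in S}J_i-\sum_{j\le m}J_{[j]}$. For given variances, the quantity of interest is

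$$
R^*=\inf_{\text{procedures}}\ \sup_{J\in\mathbb R^k}E[\mathrm{OC}(S_m)].\tag{1}
$$

Throughout, we assume that

$$
\rho_0\le m/k\le1-\rho_0,\qquad \underline\sigma\le\sigma_i\le\overline\sigma\quad\text{for all } i,\tag{A}
$$

for fixed positive $\rho_0,\underline\sigma,\overline\sigma$. The letter $K$ denotes positive constants that depend only on these bounds and on the parameter $\varepsilon$ of Section 3.4.

For $0<\rho<1$, define

$$
D_\rho(\alpha,\beta)=\rho\,\mathrm{kl}(1-\alpha,\beta)+(1-\rho)\,\mathrm{kl}(1-\beta,\alpha),\qquad I_\rho(x)=D_\rho\Big(\frac x\rho,\frac x{1-\rho}\Big),
$$

$$
C(\rho)=\max_{0<x\le\rho(1-\rho)}x\sqrt{2I_\rho(x)},\qquad v(\rho)=C(\rho)^{2/3}.\tag{2}
$$

Both $C$ and $v$ are set to zero at 0 and 1. Finally, let

$$
V=\max\Big\{\sum_i w_i\,v(\rho_i):\ 0\le\rho_i\le1,\ \sum_i\rho_i=m\Big\}.\tag{3}
$$

Under (A), $V$ is of order $k$. We will show that $R^*\sim V^{3/2}/\sqrt T$, which is of order $k/\sqrt n$.

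We need Wald's information inequality (Wald 1947; Kaufmann, Cappé, and Garivier 2016, Lemma 1). If two models $P,P'$ differ only by a shift $\gamma$ in the mean of design $i$, then every event $\mathcal E$ determined by the procedure satisfies

$$
\frac{\gamma^2}{2\sigma_i^2}\,E[N_i]\ \ge\ \mathrm{kl}\big(P(\mathcal E),P'(\mathcal E)\big).\tag{4}
$$

The same inequality holds for Brownian motion with drift, with a stopping time in place of $N_i$.

## 3. Asymptotically Minimax Allocation Scheme

### 3.1 Testing One Design Against a Constant

Fix $\rho\in(0,1)$. The function maximized in (2) is positive inside its interval and tends to zero at both ends. Choose a maximizer $x$, write $I=I_\rho(x)$ and $v=v(\rho)$, and set

$$
\alpha=\frac x\rho,\quad \beta=\frac x{1-\rho},\quad g=\frac vx,\quad a=-\frac{\partial_\alpha D_\rho(\alpha,\beta)}{\rho g^2},\quad b=-\frac{\partial_\beta D_\rho(\alpha,\beta)}{(1-\rho)g^2}.
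$$

Then $g^2v=2I$. Since $\alpha+\beta<1$, both partial derivatives are negative, so $a,b>0$. The first-order condition in (2) is $xI_\rho'(x)=-2I$, which gives

$$
a+b=-I_\rho'(x)/g^2=g.
$$

The function $D_\rho$ is jointly convex. Hence, for all $\alpha',\beta'\in[0,1]$,

$$
\rho a\alpha'+(1-\rho)b\beta'+\frac{D_\rho(\alpha',\beta')}{g^2}\ \ge\ gx+\frac I{g^2}=\frac32v,\tag{5}
$$

because the left side has zero gradient at $(\alpha,\beta)$.

Now observe a unit-variance Brownian motion with drift $u$, where $u$ represents the standardized amount by which a design is better than $c$. The **$\rho$-test** is Wald's test of $u=a$ against $u=-b$. It subtracts the drift $d=(a-b)/2$ and stops when the result leaves $(-A,B)$, where

$$
A=\frac1g\ln\frac{1-\beta}\alpha,\qquad B=\frac1g\ln\frac{1-\alpha}\beta.
$$

The design is accepted if the exit is at $B$. With $\mu=u-d$ and $\ell=A+B$, the acceptance probability and mean duration are

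$$
p(u)=\frac{e^{2\mu A}-1}{e^{2\mu A}-e^{-2\mu B}},\qquad t(u)=\frac{\ell\,p(u)-A}{\mu},
$$

both extended analytically to $\mu=0$. Substitution gives

$$
p(a)=1-\alpha,\qquad p(-b)=\beta,\qquad \rho\,t(a)+(1-\rho)\,t(-b)=2I/g^2=v.\tag{6}
$$

Charge $1/2$ per unit of time. The risks for a design inside and outside the optimal subset are then

$$
R_1(u)=u\,(1-p(u))+\tfrac12t(u),\qquad R_0(u)=-u\,p(u)+\tfrac12t(u).
$$

We must bound each on the whole real line, since $c$ need not separate the optimal subset from the rest. We do so by viewing them as functions of $p$.

*The error terms.* Since $p=e^{\mu B}\sinh(\mu A)/\sinh(\mu\ell)$ and $y/\sinh y$ decreases for $y>0$,

$$
(\ln p)''=\frac{\ell^2}{\sinh^2(\mu\ell)}-\frac{A^2}{\sinh^2(\mu A)}<0\qquad(\mu\ne0).
$$

Thus $\ln p$ is strictly concave. It tends to 0 as $u\to\infty$, so $p'>0$, and $p\in(0,1)$ is a smooth parameter. Log-concavity makes $d(up)/dp=u+p/p'$ increasing, so $-up$ is concave in $p$.

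Replacing $(\mu,A,B)$ by $(-\mu,B,A)$ shows that $1-p$ is also log-concave in $u$. Therefore $d(u(1-p))/dp=-u+(1-p)/p'$ is decreasing, and $u(1-p)$ is concave in $p$.

*The duration.* For any reals $y_0,y_1$,

$$
\mu\big(e^{2\mu A}-e^{-2\mu B}\big)(t-y_0-y_1p)=[B-(y_0+y_1)\mu]e^{2\mu A}+[y_1\mu-\ell]+[A+y_0\mu]e^{-2\mu B}.
$$

Differentiate the right side twice, multiply by $e^{2\mu B}$, and differentiate twice more. What remains is $e^{2\mu\ell}$ times a nonzero polynomial of degree at most one. By Rolle's theorem, the right side has at most five real zeros, counted with multiplicity. The factor $\mu(e^{2\mu A}-e^{-2\mu B})$ accounts for two of them. So every line meets the graph of $t$ against $p$, for $0<p<1$, at most three times with multiplicity.

As $u\to-\infty$, we have $t\sim A/|\mu|$ while $p$ decays exponentially, and the other end is similar. The graph therefore extends continuously to $p\in[0,1]$, with value zero and infinite slope at both ends.

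Suppose it were not concave. Its least concave majorant would then contain a line segment touching the graph at both ends of the segment. The infinite slopes exclude contact at $p=0$ or $p=1$. Both contacts would be tangencies, giving four zeros, which is impossible. This proves the first lemma.

**Lemma 1.** *The functions $t$, $R_1$, and $R_0$ are concave in the acceptance probability $p$.*

To locate their maxima, take $u_1>u_0$ and put $\alpha'=1-p(u_1)$ and $\beta'=p(u_0)$. Applying (4) in both directions gives

$$
\rho R_1(u_1)+(1-\rho)R_0(u_0)\ \ge\ \rho u_1\alpha'-(1-\rho)u_0\beta'+\frac{D_\rho(\alpha',\beta')}{(u_1-u_0)^2}.\tag{7}
$$

By (6), equality holds at $(u_1,u_0)=(a,-b)$, with value $3v/2$. The two sides therefore have the same gradient there.

On the right side, the derivatives through $\alpha'$ and $\beta'$ vanish by the definition of $a$ and $b$. The remaining derivatives are $\pm(x-2I/g^3)=\pm(x-v/g)=0$. Hence $R_1'(a)=R_0'(-b)=0$, and Lemma 1 makes these points global maxima.

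**Lemma 2.** *Let $r_1(\rho)=R_1(a)$ and $r_0(\rho)=R_0(-b)$, both of which are positive. Then $R_1(u)\le r_1(\rho)$ and $R_0(u)\le r_0(\rho)$ for all real $u$, and*

$$
\rho\,r_1(\rho)+(1-\rho)\,r_0(\rho)=\tfrac32v(\rho).
$$

### 3.2 Matching Tests to Variances

We next show that (3) assigns tests to designs so that the total risk bound does not depend on which designs are best.

Keep the $\rho$-test and take another weight $\rho'\in(0,1)$, with its own gap $g'$. By continuity there is a $u_0$ such that

$$
\rho'\big(1-p(u_0+g')\big)=(1-\rho')\,p(u_0)=:y.
$$

Inequality (7) remains valid for this test with weight $\rho'$. Combining it with Lemma 2, and then with (5) for $\rho'$, gives

$$
\rho'r_1(\rho)+(1-\rho')r_0(\rho)\ \ge\ g'y+I_{\rho'}(y)/g'^2\ \ge\ \tfrac32v(\rho').
$$

Equality holds at $\rho'=\rho$. So $v$ has a supporting line from above at every interior point and is concave. It is also touched from below at $\rho$ by the smooth function $\rho'\mapsto(2x^2I_{\rho'}(x))^{1/3}$. Thus $v$ is differentiable, with

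$$
\tfrac32v'(\rho)=r_1(\rho)-r_0(\rho).
$$

The bound $I_\rho(x)\le\ln(1/x)$ shows that $v$ is continuous at 0. Taking $x=\rho/2$ in (2) shows that $v(\rho)\ge\rho^{2/3}/K$ for small $\rho$. Also $v(\rho)=v(1-\rho)$. Hence $v'$ tends to $+\infty$ at 0 and to $-\infty$ at 1.

A maximizer of (3) is consequently interior, and $w_iv'(\rho_i)$ has a common value $\nu$. Some $\rho_i$ is at least $m/k$ and some $\rho_i$ is at most $m/k$. Concavity and (A) then give $|\nu|\le K$, which keeps all the $\rho_i$ away from 0 and 1.

For any set $S$ of size $m$,

$$
\sum_{i\in S}w_i\big(r_1(\rho_i)-r_0(\rho_i)\big)=\tfrac32m\nu=\sum_i\rho_iw_i\big(r_1(\rho_i)-r_0(\rho_i)\big).
$$

Adding $\sum_iw_ir_0(\rho_i)$ and using Lemma 2 yields the following.

**Lemma 3.** *Under (A), all coordinates of a maximizer of (3) lie in a fixed compact subinterval of $(0,1)$. For every set $S$ of size $m$,*

$$
\sum_{i\in S}w_i\,r_1(\rho_i)+\sum_{i\notin S}w_i\,r_0(\rho_i)=\tfrac32V.
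$$

On that subinterval, the objective in (2) is jointly continuous in $(\rho,x)$ and its maximum is bounded away from zero. The maximizers $x$ therefore stay away from both ends of their range. It follows that $a,b,g,A,B$ all lie in $[1/K,K]$. From now on, a subscript $i$ on a test quantity refers to the $\rho_i$-test.

### 3.3 Lower Bound for All Procedures

Let $s=\sqrt{V/T}$ and draw the means independently. With probability $\rho_i$, design $i$ is *good* and $J_i=-sw_ia_i$. Otherwise it is *bad* and $J_i=sw_ib_i$. For an arbitrary procedure, put

$$
\alpha_i'=P(i\notin S_m\mid i\text{ good}),\qquad \beta_i'=P(i\in S_m\mid i\text{ bad}).
$$

The number $G$ of good designs has mean $m$, so $E|G-m|\le\sqrt k/2$. Adding or removing $|G-m|$ designs turns the good set into a set of size $m$. Since every $|J_i|\le Ks$,

$$
\sum_{j\le m}J_{[j]}\le\sum_{i\text{ good}}J_i+Ks|G-m|.
$$

Consequently,

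$$
E[\mathrm{OC}(S_m)]\ \ge\ s\sum_iw_i\big[\rho_ia_i\alpha_i'+(1-\rho_i)b_i\beta_i'\big]-Ks\sqrt k.
$$

Apply (4) in both directions to the event $\{i\in S_m\}$, with $\gamma=sw_ig_i$ and the other means fixed. Average over the other means, using their independence from $J_i$ and the joint convexity of kl. Since $\sigma_i^2=w_i^3$, we obtain

$$
\tfrac12s^3E[N_i]\ \ge\ s\,w_i\,D_{\rho_i}(\alpha_i',\beta_i')/g_i^2.
$$

Sum over $i$, add the result to the preceding bound, and use (5):

$$
E[\mathrm{OC}(S_m)]+\tfrac12s^3T\ \ge\ \tfrac32sV-Ks\sqrt k.
$$

Here $s^3T=sV$ and $V\ge k/K$. The worst case is at least this average over means, which proves the lower bound.

**Theorem 1.** *Under (A), for every budget $T$, every procedure satisfies*

$$
\sup_JE[\mathrm{OC}(S_m)]\ \ge\ \Big(1-\frac K{\sqrt k}\Big)\frac{V^{3/2}}{\sqrt T}.
$$

*This holds even if the procedure knows the variances and meets the budget only in expectation.*

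### 3.4 The Sequential Procedure and Its Choice of *c*

The procedure has two parameters to calibrate. The location $c$ is chosen so that about $m$ designs will be accepted. The scale $s$ is chosen so that the tests will fit the budget.

Fix $\varepsilon\in(0,1/4)$, and let $T'=(1-4\varepsilon)T$, $n_0=\lfloor\varepsilon n\rfloor$, and $q=\lceil\sqrt k\rceil$. Given estimates $\hat w_i$ and the corresponding tests, define

$$
u_i=\frac{c-J_i}{s\hat w_i},\qquad h_i=\frac{s^2}{\hat w_i},\qquad F(c,s)=\frac1k\sum_ip_i(u_i),\qquad H(c,s)=\sum_i\frac{t_i(u_i)}{h_i}.
$$

One replication of design $i$ will correspond to $h_i$ units of Brownian time. Thus $F$ predicts the fraction accepted and $H$ predicts the number of replications.

**Calibrated Wald Procedure**

**INITIALIZE.** Simulate every design $n_0$ times. Let $\bar J_i$ be the sample means, and let $S^0$ hold the $m$ smallest. Let $\hat\sigma_i$ be the sample standard deviation clipped to $[\underline\sigma,\overline\sigma]$. Solve (3) with $\hat w_i=\hat\sigma_i^{2/3}$, obtaining $\hat V$ and $\rho_1,\dots,\rho_k$.

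**CALIBRATE.** Draw $q$ designs uniformly with replacement, and estimate each drawn mean from $\lfloor\varepsilon T/q\rfloor$ new replications. Form $\hat F$ and $\hat H/k$ by averaging the summands of $F$ and $H$ over the draws, using these estimates. Let $c(s)$ solve $\hat F(c,s)=m/k$. Take the smallest $s\ge s_0:=\frac23\sqrt{\hat V/T'}$ with $\hat H(c(s),s)\le T'$, and put $c=c(s)$.

**TEST.** For each design, take new replications until the running sum

$$
h_i\sum_j\Big(\frac{c-X_{ij}}{s\hat w_i}-d_i\Big)
$$

is at least $B_i$ (accept) or at most $-A_i$ (reject). If this step would exceed $T'+\varepsilon T$ replications in total, abort and return $S^0$.

**ADJUST.** Bring the accepted set to size $m$, either by removing its members with the largest $\bar J_i$ or by adding the rejected designs with the smallest $\bar J_i$. Call the result $S^1$.

**COMPARE.** Simulate every design $n_0$ more times. Return whichever of $S^0$ and $S^1$ has the smaller sum of these new sample means.

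The total never exceeds $T$. The function $\hat F$ is continuous and increases strictly from 0 to 1 in $c$, so $c(s)$ is unique and continuous. Mean durations are bounded (Lemma 4 below), so $\hat H\le Kk/s^2$. The required $s$ therefore exists, and

$$
1/K\le s\sqrt n\le K,\qquad\text{and either } s=s_0\text{ or }\hat H(c,s)=T'.\tag{8}
$$

### 3.5 Asymptotic Optimality

We first account for discrete sampling and estimated variances. The running sum for design $i$ has the law of $(u-d)y+\eta W_y$ observed at times $y=h,2h,\dots$. Here $W$ is standard Brownian motion, $u=u_i$, $h=h_i$, and $\eta=\sigma_i/\hat\sigma_i\in[1/K,K]$. For $0\le h\le1$, write $\tau$ for the exit time, $t^{h,\eta}(u)$ for its mean, and $p^{h,\eta}(u)$ for the acceptance probability. The value $h=0$ means continuous observation.

Over a block of length between 1 and 2, the increment exceeds $A+B$ in absolute value with probability at least $1/K$, whatever the drift. So $\tau$ has a uniformly geometric tail. Also, a path with drift $\mu>0$ ever reaches $-A$ with probability $e^{-2\mu A/\eta^2}$, and likewise for $B$ when $\mu<0$.

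Now take a sequence with $h\to0$, $\eta\to1$, convergent $(A,B,d)$, and $u$ convergent in $[-\infty,\infty]$, all using the same $W$.

- If the limit of $u$ is finite, the paths converge locally uniformly. Brownian motion crosses a boundary immediately after hitting it, so the exit time and exit side converge almost surely.
- If the limit is infinite, then $\tau\to0$ almost surely, and the exponential bound determines the exit side.

In both cases the geometric tail gives convergence of the means. Compactness of the parameter set now yields the following.

**Lemma 4.** *The following hold uniformly over the tests of Lemma 3, for $0\le h\le1$ and $\eta\in[\underline\sigma/\overline\sigma,\overline\sigma/\underline\sigma]$.*

*(i) $E\tau^2\le K$.*

*(ii) For $u\ge0$, both $1-p^{h,\eta}(u)$ and $p^{h,\eta}(-u)$ are at most $Ke^{-u/K}$.*

*(iii) As $h\to0$ and $\eta\to1$, $p^{h,\eta}\to p$ and $t^{h,\eta}\to t$ uniformly in $u$. The functions $p$ and $t$ are equicontinuous on $[-\infty,\infty]$.*

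Consider any sequence of problems satisfying (A), with arbitrary means and $k,n\to\infty$. Label the designs so that $J_1\le\dots\le J_k$, and put $\xi_i=\bar J_i-J_i$. We write $o_P$ for smaller order in probability.

**(1) The variance estimates are adequate.** Since $n_0\to\infty$ and the estimates are clipped, $E|\hat\sigma_i-\sigma_i|\to0$ uniformly in $i$. Hence $k^{-1}\sum_i|\sigma_i/\hat\sigma_i-1|=o_P(1)$, and

$$
|\hat V-V|\le(\max v)\sum_i|\hat w_i-w_i|=o_P(k).
$$

**(2) The calibration is accurate.** We claim that $\hat F-F$ and $(\hat H-H)/T$ are $o_P(1)$, uniformly over $c\in\mathbb R$ and over $s$ in the range (8). Condition on INITIALIZE. Both $F$ and $H/T$ are averages of uniformly bounded terms.

The largest error among the $q$ estimated means is $O_P(\sqrt{q\ln q/T})=o_P(n^{-1/2})$. These errors shift each $u_i$ by $o_P(1)$ and are negligible by equicontinuity. Equicontinuity on $[-\infty,\infty]$ also shows that multiplying $s$ by a factor near 1 changes every term by a uniformly small amount. It is therefore enough to treat finitely many values of $s\sqrt n$.

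For fixed $s$, each $p_i(u_i)$ is monotone in $c$. Each $t_i(u_i)$ is unimodal in $c$ by Lemma 1, so it is a difference of two bounded continuous monotone functions. For an average of such monotone functions, choose $O(1/\delta)$ values of $c$ between which the population average changes by at most $\delta$. Chebyshev's inequality controls the sample average at these points, and monotonicity controls it elsewhere. Letting $\delta\to0$ proves the claim.

At the chosen $(c,s)$, we conclude that

$$
F=\frac mk+o_P(1),\qquad H\le T'+o_P(T),\qquad (H-T')\mathbf 1\{s>s_0\}=o_P(T).\tag{9}
$$

**(3) The tests behave as predicted.** Condition on INITIALIZE and CALIBRATE, and imagine all tests run to completion. They are conditionally independent, and moments in this step and the next are conditional. Let $\chi_i$ indicate acceptance, and let $\tau_i/h_i$ be the number of replications used.

We have $h_i\le K/n\to0$. Step (1) and Lemma 4 give

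$$
\frac1k\sum_i\big(|E\chi_i-p_i(u_i)|+|E\tau_i-t_i(u_i)|\big)=o_P(1).\tag{10}
$$

By Chebyshev's inequality and (9),

$$
M:=\sum_i\chi_i=m+o_P(k),\qquad \sum_i\tau_i/h_i\le T'+o_P(T).
$$

In particular, the probability of an abort tends to zero.

**(4) The accepted set has small opportunity cost.** Let $Q=\sum_i\chi_iJ_i-\sum_{i\le M}J_i$, which compares the accepted set with the best set of the same size. Subtracting $c$ from all means leaves $Q$ unchanged, so

$$
\frac Qs=\sum_{i\le M}\hat w_iu_i(1-\chi_i)-\sum_{i>M}\hat w_iu_i\chi_i.
$$

The $u_i$ are unbounded, so we truncate. Choose a constant $\Lambda$ with $\Lambda\min\{p(0),1-p(0)\}\ge\frac12\sup_ut(u)$ for all tests of Lemma 3. Put

$$
U_i^1=\max(u_i,-\Lambda)(1-\chi_i),\qquad U_i^0=\max(-u_i,-\Lambda)\chi_i.
$$

These variables have second moments at most $K$, by Lemma 4(ii).

The bounds of Lemma 2 survive the truncation. Indeed, for $u<-\Lambda$ we have $-\Lambda(1-p(u))+t(u)/2\le0\le r_1$, and symmetrically for $r_0$. Use (10) on bounded ranges of $u_i$ and Lemma 4(ii) outside them. This gives

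$$
EU_i^1\le r_1(\rho_i)-\tfrac12t_i(u_i)+\zeta_i,\qquad EU_i^0\le r_0(\rho_i)-\tfrac12t_i(u_i)+\zeta_i,
$$

where $\zeta_i\ge0$ and $\sum_i\zeta_i=o_P(k)$.

By the Cauchy–Schwarz inequality,

$$
\frac Qs\le\sum_{i\le m}\hat w_iU_i^1+\sum_{i>m}\hat w_iU_i^0+K|M-m|^{1/2}\Big(\sum_i(U_i^1-U_i^0)^2\Big)^{1/2}.
$$

The last term is $o_P(k)$. The first two sums are within $o_P(k)$ of their expectations. Apply Lemma 3 with the weights $\hat w_i$, and note that $\sum_i\hat w_it_i(u_i)=s^2H$. We obtain

$$
Q\le\tfrac32s\hat V-\tfrac12s^3H+o_P(k/\sqrt n).
$$

If $s=s_0$, the first term equals $\hat V^{3/2}/\sqrt{T'}$ and the second is nonpositive. Otherwise, (9) lets us replace $H$ by $T'$, and

$$
\max_{s>0}\big(\tfrac32s\hat V-\tfrac12s^3T'\big)=\hat V^{3/2}/\sqrt{T'}.
$$

In both cases, step (1) gives $Q\le V^{3/2}/\sqrt{T'}+o_P(k/\sqrt n)$.

**(5) The adjustment costs little.** Suppose $M\ge m$, and let $S'$ be the $m$ truly best accepted designs. The $j$-th smallest accepted mean is at least $J_j$ for every $j$, so $\mathrm{OC}(S')\le Q$.

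The set $S^1$ has no larger a sum of $\bar J_i$ than $S'$. Their symmetric difference has at most $2|M-m|$ elements. Hence

$$
\mathrm{OC}(S^1)\le Q+\Big(2|M-m|\sum_i\xi_i^2\Big)^{1/2}=Q+o_P(k/\sqrt n).
$$

For $M<m$, apply the same argument to the complements, with signs reversed.

**(6) The bound holds in expectation.** We have $\mathrm{OC}(S^0)\le\sum_i|\xi_i|$, whose $L^2$ norm is at most $Kk/\sqrt n$. In COMPARE, the estimated difference between the two sets has an error with standard deviation at most $K\sqrt{k/n}$. The returned set costs at most the smaller of the two opportunity costs, plus the absolute value of this error. Thus, for any $y>0$,

$$
E[\mathrm{OC}(S_m)]\le y+\frac{Kk}{\sqrt n}\,P\big(\text{abort or }\mathrm{OC}(S^1)>y\big)^{1/2}+K\sqrt{k/n}.
$$

Take $y=(1+\delta)V^{3/2}/\sqrt{T'}$ with $\delta>0$. By steps (3)–(5), the probability tends to zero. Since $\delta$ and the sequence of problems were arbitrary, the bound is uniform in the means and variances. Together with Theorem 1, and letting $\varepsilon\to0$ for the last assertion, this proves the main result.

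**Theorem 2.** *Assume (A), and let $k\to\infty$ and $T/k\to\infty$. For fixed $\varepsilon\in(0,1/4)$, the Calibrated Wald Procedure, which knows $\underline\sigma$ and $\overline\sigma$ but not the variances, satisfies*

$$
\sup_{J\in\mathbb R^k}E[\mathrm{OC}(S_m)]\le\frac{1+o(1)}{\sqrt{1-4\varepsilon}}\cdot\frac{V^{3/2}}{\sqrt T}.
$$

*Consequently, $R^*=(1+o(1))\,V^{3/2}/\sqrt T$.*

The concavity and symmetry of $v$ give closed forms in two cases. With a common variance $\sigma^2$, we may take all $\rho_i=m/k$, and

$$
R^*\sim C(m/k)\,\sigma\,k^{3/2}/\sqrt T.
$$

With $m=k/2$ and any variances allowed by (A), we may take all $\rho_i=1/2$, and

$$
R^*\sim C(\tfrac12)\Big(\sum_i\sigma_i^{2/3}\Big)^{3/2}\Big/\sqrt T.
$$

## 4. Comparison with Other Allocation Procedures

### 4.1 Equal Allocation, PTV, and the OCBA-m Ratios

Consider PTV with known variances, so that $N_i=T\sigma_i^2/\sum_j\sigma_j^2$, ignoring rounding. It selects the $m$ smallest sample means. This is the allocation underlying the procedure of Koenig and Law (1985), and it is equal allocation when the variances agree. All sample means have variance $\sum_j\sigma_j^2/T$, which we rescale to 1.

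Let $\rho=m/k$, let $\Phi$ be the standard normal distribution function, and put $z(y)=\Phi^{-1}(1-y)$. Define

$$
C_0(\rho)=\max_{0<x\le\rho(1-\rho)}x\Big[z\Big(\frac x\rho\Big)+z\Big(\frac x{1-\rho}\Big)\Big].
$$

For a lower bound, take a maximizing $x$. Place $m$ means at $-z(x/\rho)$ and the others at $z(x/(1-\rho))$. By the law of large numbers, the $m$-th smallest sample mean tends to 0, and $xk+o_P(k)$ of the best designs are missed. Thus $E[\mathrm{OC}]=kC_0(\rho)+o(k)$.

For an upper bound, take any means $J_1\le\dots\le J_k$. Choose $c$ so that $\sum_i\Phi(u_i)=m$, where now $u_i=c-J_i$. Let $\xi_i=\bar J_i-J_i$, let $\chi_i$ indicate $\bar J_i\le c$, and let $M=\sum_i\chi_i$. Define $x$ by

$$
kx=\sum_{i\le m}(1-\Phi(u_i))=\sum_{i>m}\Phi(u_i).
$$

The ordering of the means gives $x\le\rho(1-\rho)$. The function $yz(y)$ is concave, by the log-concavity of $\Phi$ as in Section 3.1. Jensen's inequality within each group gives

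$$
E\Big[\sum_{i\le m}u_i-\sum_iu_i\chi_i\Big]\le kC_0(\rho).
$$

It remains to pass from $\{i:\chi_i=1\}$ to the selected set. Since $(m+1)\Phi(u_{m+1})\le m$, we have $u_{m+1}\le\sqrt{2\ln k}$. A removed design has sample rank above $m$, so

$$
u_i\le\sqrt{2\ln k}+2\max_j|\xi_j|.
$$

Symmetrically, the same bound holds for $-u_i$ when design $i$ is added. There are $|M-m|$ such changes, and $E(M-m)^2\le k/4$. By Cauchy–Schwarz, their expected cost is $O(\sqrt{k\ln k})$. Undoing the scaling gives the following.

**Theorem 3.** *Under (A), as $k\to\infty$, PTV with known variances has*

$$
\sup_JE[\mathrm{OC}(S_m)]=(1+o(1))\,k\,C_0(m/k)\Big(\sum_i\sigma_i^2\Big/T\Big)^{1/2}.
$$

The OCBA-m ratios are $N_i\propto\sigma_i^2/(J_i-c)^2$, with $c$ midway between $J_{[m]}$ and $J_{[m+1]}$. On the two-level configuration above, they coincide with PTV. So the static OCBA-m allocation, even when computed from the true means, has a worst case asymptotically at least as large as that of PTV. Its sequential implementation is subject to Theorem 1, but we do not compute the worst case of that implementation.

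### 4.2 Numerical Values

By Theorems 2 and 3, PTV needs asymptotically

$$
\Gamma=k^2\,C_0(m/k)^2\sum_i\sigma_i^2\Big/V^3
$$

times the optimal budget to give the same worst-case guarantee. For equal variances, $\Gamma=(C_0(\rho)/C(\rho))^2$. The table gives rounded values from the one-dimensional maximizations.

| $\rho=m/k$ | $C(\rho)$ | $C_0(\rho)$ | $\Gamma$ |
|---|---|---|---|
| 0.5 | 0.1314 | 0.1700 | 1.67 |
| 0.3 | 0.1119 | 0.1499 | 1.79 |
| 0.1 | 0.0506 | 0.0799 | 2.49 |
| 0.01 | 0.00592 | 0.01362 | 5.3 |

The fractions 0.3 and 0.1 are those in the experiments of Chen, He, and Fu. Their savings over equal allocation, about 2.4 in Example 1 and 6.7 in Example 5, concern correct selection on particular configurations and do not conflict with the table. For worst-case E[OC] at a fixed elite fraction, the best possible saving converges to $\Gamma$ instead of growing with $k$.

Unequal variances can increase the saving over PTV. For $m=k/2$,

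$$
\Gamma=\Big(\frac{C_0(1/2)}{C(1/2)}\Big)^2\cdot\frac{k^{-1}\sum_i\sigma_i^2}{\big(k^{-1}\sum_i\sigma_i^{2/3}\big)^3}.
$$

If the standard deviations $1,2,\dots,10$ occur equally often, this is about 2.4.

## 5. Conclusions

For many independent normal designs, with variances between known positive bounds, an elite fraction away from 0 and 1, and a growing budget per design, the minimax expected opportunity cost is asymptotically $V^{3/2}/\sqrt T$. It is attained by Wald tests around one separating constant, calibrated to the subset size and the budget. No other sequential procedure improves the leading term, and knowing the variances does not help to first order.

The lower bound has an explicit error order, whereas the upper bound is asymptotic. We make no claim about the performance of the procedure for small populations.

## References

1. Adusumilli, K., "How to Sample and When to Stop Sampling: The Generalized Wald Problem and Minimax Policies," arXiv:2210.15841, 2022.
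2. Chen, C. H., D. He, M. Fu, and L. H. Lee, "Efficient Simulation Budget Allocation for Selecting an Optimal Subset," *INFORMS Journal on Computing* 20, 2008. The midpoint rule and the examples cited here are from the manuscript of the same title by Chen, He, and Fu.
3. Chen, J., X. Chen, Q. Zhang, and Y. Zhou, "Adaptive Multiple-Arm Identification," arXiv:1706.01026, 2017.
4. Gao, S. and W. Chen, "Efficient Subset Selection for the Expected Opportunity Cost," *Automatica* 59, 2015.
5. Goldberger, M. and N. Rudi, "A Simple and General Approach to Top-*k* Selection," arXiv:2610.26407, 2026.
6. Hu, W. and P. Frazier, "An Asymptotically Optimal Index Policy for Finite-Horizon Restless Bandits," preprint, 2017.
7. Kaufmann, E., O. Cappé, and A. Garivier, "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models," *Journal of Machine Learning Research* 17, 2016.
8. Koenig, L. W. and A. M. Law, "A Procedure for Selecting a Subset of Size *m* Containing the *l* Best of *k* Independent Normal Populations," *Communications in Statistics* B14, 719–734, 1985.
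9. Malloy, M. L. and R. D. Nowak, "Sequential Testing for Sparse Recovery," *IEEE Transactions on Information Theory* 60, 2014.
10. Maurice, R. J., "A Minimax Procedure for Choosing Between Two Populations Using Sequential Sampling," *Journal of the Royal Statistical Society B* 19, 1957.
11. Rubinstein, R. Y. and D. P. Kroese, *The Cross-Entropy Method*, Springer, 2004.
12. Wald, A., *Sequential Analysis*, Wiley, 1947.
13. Xie, J. and P. I. Frazier, "Sequential Bayes-Optimal Policies for Multiple Comparisons with a Known Standard," *Operations Research* 61, 2013.
14. Zhang, G., Y. Peng, J. Zhang, and E. Zhou, "Asymptotically Optimal Sampling Policy for Selecting Top-m Alternatives," *INFORMS Journal on Computing* 35, 2023.
15. Zhou, R. and C. Tian, "Approximate Top-*m* Arm Identification with Heterogeneous Reward Variances," arXiv:2204.05245, 2022.
16. Zhou, Y., X. Chen, and J. Li, "Optimal PAC Multiple Arm Identification with Applications to Crowdsourcing," *Proceedings of the International Conference on Machine Learning*, 2014.
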